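# Estimating the effect of a higher likelihood of arrest from records that miss most crimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood that a crime ends in arrest is needed for two further tasks: counting offenders, and predicting how much crime a higher likelihood would prevent. Both have relied on parametric models of criminal careers, because most offenses are never attributed to anyone and a sanction changes what the offender does next. We show that neither task requires such a model. Careers may have any length and respond to sanctions in any way, provided that the per-crime probabilities are approximately known and that some recorded offenses have no consequences during the study. Our target is the expected number of crimes, up to a fixed number of sanctions per offender, under new sanction probabilities. We determine its minimax error up to logarithmic factors. With $N$ units and one offense type, the error per unit is $N^{-\theta/2}$, where $\theta$ has a closed form. With many types, a single estimator attains the optimal rate without knowing how they are spread across offenders. Errors in the estimated likelihood of arrest are not amplified. The effect of universal crime reporting has exponent $\theta=1$ exactly when the share of records without consequences is at least the square of the share of crimes that go unreported.

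## 1. Introduction

Research on crime control seeks the likelihood of arrest per crime largely as a means to other ends. It is the factor that converts arrest histories into statements about how many people offend and how much crime sanctions prevent (Blumstein and Cohen, 1979; Blumstein et al., 1986). Fogliato et al. (2023) showed how to estimate this likelihood for each incident by combining police records with a victimization survey. They found that roughly half of violent offenses reach the police and that a fifth lead to arrest.

Three obstacles separate such estimates from the questions that motivate them. An arrest history omits an unknown number of offenses, and many offenders have no history at all. Sanctions alter later offending, so a history is not a random subsample of a fixed career. Finally, a policy that makes arrest more likely acts on precisely the offenses that the histories omit. The traditional response has been to assume that each person offends according to a Poisson process.

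In this paper, we leave careers and their response to sanctions unrestricted. We rely instead on recorded offenses that are *inert*, in that they do not affect behavior during the study. An arrest made only after the study period is one example. With suitable weights, which may be negative or complex, inert records can stand in for unrecorded offenses.

Our main result gives matching upper and lower bounds, up to logarithmic factors, on the error in predicting crime under a new policy. Let $q$ be the probability that an offense is recorded, $s$ the share of records that are inert, and $p$ the sanction probability under the policy. The parametric exponent is attainable exactly when
$$|p-q|\le q\sqrt s .$$
This range includes policies that sanction more offenses than are now recorded. Outside it, the rate is a slower power of the population size, which we compute. That power shrinks only like $1/\log(1/s)$ as inert records become rare, although identification fails at $s=0$. Counting offenders is a special case.

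Section 2 reviews earlier work and Section 3 describes the records we require. Section 4 develops the model and the estimator, and Section 5 states the results. Sections 6 and 7 cover limitations and open questions. All proofs are in the Appendix.

## 2. Related work

Avi-Itzhak and Shinnar (1973) derived the crime prevented by incarceration under Poisson offending, and Canela-Cacho, Blumstein and Cohen (1997) studied heterogeneous offending rates. Offender counts are often obtained by truncated Poisson regression (van der Heijden et al., 2003). Capture–recapture models allow for heterogeneity and for a behavioral response to capture (Otis et al., 1978), but population size is generally not identified when capture probabilities have an unknown distribution (Link, 2003). Here the external estimate of the per-crime probability replaces distributional assumptions.

The closest mathematical work concerns unseen classes. Goodman (1949) introduced an unbiased estimator with alternating signs. Orlitsky, Suresh and Wu (2016) developed smoothed estimators of this kind, which Raghunathan, Valiant and Zou (2017) extended to several populations. Eriksson (2026) gives recent refinements. Polyanskiy and Wu (2019) proved that, when a fraction $q$ of $N$ colored balls is sampled, the optimal normalized error for the number of colors is $N^{-\frac12\min\{1,q/(1-q)\}}$ up to logarithms. In all these problems, observing an item leaves the population unchanged. They correspond to $s=1$ in our model, where we recover that exponent. Our contribution is the case $s<1$, in which observation feeds back on behavior, and the evaluation of policies under that feedback.

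Our weights build on per-decision importance sampling (Precup, Sutton and Singh, 2000), and our policies resemble the incremental interventions of Kennedy (2019). Hu and Wager (2023) obtain polynomial minimax rates with hidden states, and Bian, Zhou and Cui (2026) treat hidden actions through proxies. In those works the analyst knows when decisions occur. Here most decision points, and many entire trajectories, are invisible.

We borrow three techniques. The use of bounded analytic functions for erased data is due to Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). Our contour integral is a version of the extrapolation formula of Carleman (1926). Our choice of its tuning parameter is a variant of the method of Lepski (1990).

## 3. Data

We follow units $g=1,\dots,N$ over a fixed period. Each offense has a type $x$ in a finite set $\mathcal X$, whose size does not enter our bounds. An offense is either *unrecorded*, recorded and *inert*, or recorded and *sanctioned*. For each unit we observe the recorded offenses in the order they were committed, with their types and outcomes. Units without records contribute nothing to our estimators and need not be listed.

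We are given working values $q(x)$ for the probability that an offense is recorded and $s(x)$ for the probability that a record is inert. The corresponding probabilities of an inert record and of a sanction are
$$r=qs,\qquad c=q(1-s).$$
Table 1 lists three settings with this structure. As in Fogliato et al. (2023), $\pi$ is the probability that the police are notified and $\alpha$ is the probability of arrest given notification.

**Table 1.** Three readings of the model.

| Setting | Unit | Recorded offense | Sanction | $q$ | $s$ |
|---|---|---|---|---|---|
| I | person | leads to arrest | custody | $\pi\alpha$ | share of arrests without custody |
| II | person | leads to arrest | arrest within the period | $\pi\alpha$ | share of arrests made after the period |
| III | household or address | is reported | arrest | $\pi$ | $1-\alpha$ |

In setting II, every arrest may change behavior from the day it is made. Setting III requires no offender identifiers.

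## 4. Methods

### 4.1 Careers and targets

A *history* is a finite binary string $\nu$ whose digits indicate which of a unit's offenses so far were sanctioned. A *career* is a finite, possibly empty, set $T$ of histories that contains every prefix of its elements. Each $\nu\in T$ carries a type $x_\nu$ and probabilities $r_\nu,c_\nu$.

The unit starts at the empty history $\varnothing$. At $\nu\in T$ it commits an offense of type $x_\nu$. It moves to $\nu1$ if sanctioned and to $\nu0$ otherwise, and it stops on leaving $T$. The two continuations are unrelated, so incapacitation, specific deterrence and criminogenic effects are all allowed. Inertness means that an inert record and an unrecorded offense lead to the same history.

A *policy* is a new sanction probability $p(x)$. Fix an integer $L\ge1$ and an offense weight $y:\mathcal X\to[-1,1]$. Set $v_\nu=0$ if $\nu\notin T$ or if $\nu$ has at least $L$ ones. Otherwise set
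$$v_\nu=y(x_\nu)+\{1-p(x_\nu)\}\,v_{\nu0}+p(x_\nu)\,v_{\nu1}. \tag{1}$$
Our target is
$$V=\sum_{g=1}^N \mathbb E\,v^{(g)}_\varnothing ,$$
the expected weighted number of offenses committed under the policy by units with fewer than $L$ previous sanctions. Two cases are of particular interest.

* **Crime under a policy.** If $y\equiv1$ and at most $L$ sanctions fit in the period, then $V$ is total crime. The choice $p=c/\pi$ describes universal reporting, with newly reported offenses treated like others of their type.
* **Number of offenders.** If $p\equiv1$, $L=1$ and $y\equiv1$, then $V$ is the expected number of units that offend. Taking $y$ to be the indicator of a demographic group counts the offenders in that group.

We make the following assumptions, for a constant $\varepsilon\in(0,1/2]$ and some $\delta\ge0$.

**A.1** The units are independent. Each has a random career, with an arbitrary distribution that may differ across units.

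**A.2** Given the career and all earlier outcomes, the offense at $\nu$ is inert with probability $r_\nu$ and sanctioned with probability $c_\nu$. Moreover, $|r_\nu-r(x_\nu)|\le\delta$ and $|c_\nu-c(x_\nu)|\le\delta$.

**A.3** For every type, $q\in[\varepsilon,1-\varepsilon]$ and $s,p\in[\varepsilon,1]$. If $L\ge2$, then also $c\ge\varepsilon$.

A.1 places no bound or moment condition on the length of a career. It includes fixed careers, so our upper bounds also cover the realized number of offenders. A.2 says that the working probabilities are accurate to within $\delta$. If they are estimated on independent data, for instance by the two-step method of Fogliato et al. (2023), our results apply conditionally on those estimates. A.3 is a positivity condition. It does not require $p\le q$.

### 4.2 Signed weights

For a function $h:\mathcal X\to\mathbb C$, define from the records of unit $g$
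$$S_g(h)=\sum_{k}\frac{y(x_k)}{q(x_k)}\prod_{\substack{j<k\\ j\text{ sanctioned}}}\frac{p(x_j)}{c(x_j)}\ \prod_{\substack{j<k\\ j\text{ inert}}}h(x_j). \tag{2}$$
The sum runs over records preceded by fewer than $L$ sanctions.

Suppose that $\delta=0$. An offense leads to $\nu0$ with weight $1$ if unrecorded and weight $h$ if inert, so this branch has expected weight $1-q+rh$. That equals $1-p$ for
$$h^*=(q-p)/r .$$
As a result, $\hat V^*=\sum_gS_g(h^*)$ is unbiased given the careers. Its variance, however, can grow exponentially with career length unless $1-q+r|h^*|^2\le1$, that is, unless $|p-q|\le q\sqrt s$.

### 4.3 The exponent

We now let the value of $p$ inside $h^*$ be complex. The mean of (2) is controlled when $|1-p|<1$, and its variance when $|p-q|<q\sqrt s$. We estimate in the smaller disc and extrapolate through the larger one.

For each type, let
$$\omega(v)=\frac{v}{2-v},\quad a=\omega(q+q\sqrt s),\quad b=\omega(q-q\sqrt s),\quad m=\sqrt{ab},\quad \kappa=\operatorname{artanh}\sqrt{b/a}.$$
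The *exponent* of the type is
$$\theta=\min\left\{1,\ \frac1\kappa\operatorname{artanh}\left(\min\left\{\frac{m}{\omega(p)},\frac{\omega(p)}{m}\right\}\right)\right\}\qquad\text{if } s<1, \tag{3}$$
and is the limiting value $\min\{1,a/\omega(p)\}$ if $s=1$. It equals one exactly when $|p-q|\le q\sqrt s$.

We extrapolate along curves $p_x(w)$ with $p_x(0)=p(x)$. Writing $\varphi=(\omega-m)/(\omega+m)$, we define them for $\operatorname{Re}w>-\theta(x)$ by
$$\varphi(p_x(w))=e^{-2\kappa w}\varphi(p)\ \ \text{ if } s<1,\qquad \frac1{\omega(p_x(w))}=\frac1{\omega(p)}+\frac wa\ \ \text{ if } s=1. \tag{4}$$

### 4.4 The estimator

**Algorithm 1.** Let $\ell=\lceil\log N\rceil$ and $\vartheta_k=k/\ell$. Assign type $x$ to class $k(x)=\lfloor\ell\,\theta(x)\rfloor$, and put
$$h_{k,w}(x)=\mathbf 1\{k(x)\ge k\}\,\frac{q(x)-p_x(w)}{r(x)} .$$
For each nonempty class $k$:

1. Form $D_k(w)=\sum_g\{S_g(h_{k,w})-S_g(h_{k+1,w})\}$.
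2. With $\xi_k=1-\vartheta_k+1/\ell$, compute the real numbers
$$\hat D_{kj}=\frac1{2\pi \mathrm i}\int_{\xi_k-\mathrm i\sqrt\ell}^{\xi_k+\mathrm i\sqrt\ell}D_k(w)\,e^{jw+w^2}\,\frac{dw}w,\qquad j=0,\dots,\ell .$$
3. Start from the value $0$. For $j=0,\dots,\ell$ in turn, move to the nearest point of the interval $\hat D_{kj}\pm e^{j(2-\vartheta_k)}$. Call the final value $\tilde D_k$.

Return $\hat V=\sum_gS_g(0)+\sum_k\tilde D_k$.

## 5. Results

### 5.1 The minimax error

The difficulty of the problem depends on how many units may commit offenses with small exponents. Let $M:(0,1]\to\{0,\dots,N\}$ be nondecreasing, with $\max_xM(\theta(x))=N$. Let $\mathcal P(M,\delta)$ consist of the populations that satisfy A.1, A.2 and the following condition: for every $\vartheta$, at most $M(\vartheta)$ units have positive probability of a career containing a type with exponent at most $\vartheta$. Define
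$$\Psi=\max_{x\in\mathcal X}M(\theta(x))^{\,1-\theta(x)/2}.$$
Then $\Psi\ge\sqrt N$. With a single type, $\Psi=N^{1-\theta/2}$.

**Theorem 1.** *Assume A.3. There is a constant $C$, depending only on $\varepsilon$ and $L$, such that the following hold for all $N\ge C$, all $M$, and all $0\le\delta\le(\log N)^{-3}$.*

*(a) The estimator of Algorithm 1, which uses neither $M$ nor $\delta$, satisfies*
$$\sup_{\mathcal P(M,\delta)}\mathbb E|\hat V-V|\le C\left\{\Psi(\log N)^{4L+3}+\delta N\right\}.$$

*(b) If $y\equiv1$, every estimator $\tilde V$ based on the records satisfies*
$$\sup_{\mathcal P(M,\delta)}\mathbb E|\tilde V-V|\ge C^{-1}\left\{\Psi(\log N)^{-6}+\delta N\right\}.$$
*The first term remains a lower bound if the estimator is also told how many offenses of each type were committed, recorded or not.*

The exponent does not depend on $L$, so repeated sanctions cost only logarithmic factors. Errors in the working probabilities enter linearly, even though the weights can be very large. The last statement shows that a perfect count of the dark figure of crime would not improve the exponent.

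### 5.2 The parametric range

Strictly inside the range where $\theta=1$, the simpler estimator suffices and the logarithms disappear.

**Proposition 1.** *Assume A.1–A.3, and suppose that $|p-q|\le(1-\varepsilon)q\sqrt s$ for all types. If $\delta\le1/C$, then $\mathbb E|\hat V^*-V|\le C(\sqrt N+\delta N)$. If also $\delta=o(N^{-1/2})$ and $\operatorname{Var}(\hat V^*)\ge\varepsilon N$, then*
$$(\hat V^*-V)\big/\operatorname{Var}(\hat V^*)^{1/2}\overset{d}{\to}\mathcal N(0,1),$$
*and Wald intervals with variance estimate $\sum_gS_g(h^*)^2$ have at least nominal asymptotic coverage.*

### 5.3 The necessity of inert records

**Proposition 2.** *Consider one type with $s=0$, $\delta=0$ and $y\equiv1$. There are two populations whose records have the same law and whose values of $V$ differ by $N|p-q|/6$.*

Thus, without inert records, no policy other than the current one is identified from the records.

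### 5.4 Universal reporting and the number of offenders

Under universal reporting, $p=q(1-s)/\pi$. The condition $|p-q|\le q\sqrt s$ then reduces to
$$s\ge(1-\pi)^2 .$$
If half of crimes are reported, it is enough that a quarter of records be inert. In setting III the condition reads $\alpha\le\pi(2-\pi)$. It holds at the average rates that Fogliato et al. (2023, Table 1) report for each of their four offenses and both racial groups.

Table 2 evaluates (3) at their overall figures. Even when only 5% of records are inert, crime under universal reporting can be estimated with error per unit of order about $N^{-0.24}$, up to logarithms.

**Table 2.** The exponent $\theta$ for $q=0.2$ and $\pi=0.5$.

| Share of inert records $s$ | 0.75 | 0.25 | 0.05 | 0.01 |
|---|---|---|---|---|
| Crime under universal reporting | 1 | 1 | 0.48 | 0.33 |
| Number of offenders | 0.23 | 0.16 | 0.10 | 0.08 |

At these values, predicting the effect of the policy is much easier than counting the people on whom it acts.

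## 6. Limitations

Units in our model respond to their own sanctions. They do not respond to the announcement of a policy, so $V$ omits general deterrence.

Inertness is a substantive assumption. It fails in setting I if an arrest without custody changes later offending or later police attention. It fails in setting III if a report matters in itself, as the findings of Xie and Lynch (2017) suggest for partner violence. Setting II avoids these concerns, but it needs late arrests for every type and offenders who do not anticipate them.

A.2 excludes large differences in the ability to avoid arrest among offenders who commit the same type of crime. A.1 excludes co-offending across units.

Our bounds match only up to logarithmic factors, and we have not optimized constants. The paper contains no data analysis. Table 2 describes worst-case rates, not the accuracy attainable at a particular sample size.

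## 7. Discussion

Given per-crime probabilities and some inert records, both the number of offenders and the crime prevented by more frequent sanctions can be estimated without a model of careers. Theorem 1 gives the attainable accuracy. It also suggests a priority for data collection: records that lead to no sanction determine what can be learned about other policies, and they should be retained and linked.

Three questions remain open. The first is the exact power of the logarithm. The second is the rate when the number of sanctions is unbounded, as over a lifetime. The third is how much the rate improves when careers are known to have light tails.

## Appendix: Details and Proofs

Throughout, $C$ depends only on $\varepsilon$ and $L$ and may change from line to line. We write $u=1-q$, $\rho=q\sqrt s$ and $u_\nu=1-r_\nu-c_\nu$.

### The exponent and the curves

Let $\mathcal B=\{v:|1-v|<1\}$ and $\mathcal D=\{v:|v-q|<\rho\}\subset\mathcal B$. The Möbius map $\omega$ sends $\mathcal B$ onto the right half-plane and $\mathcal D$ onto the disc with real diameter $(b,a)$. On $\mathcal B$ define
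$$\Gamma=-\frac{\log|\varphi|}{2\kappa}\ \ \text{ if } s<1,\qquad \Gamma=a\operatorname{Re}\frac1\omega\ \ \text{ if } s=1.$$
The function $\Gamma$ takes values in $(0,\infty]$, and its superlevel sets are discs symmetric about the real axis. For $s<1$ we have $m/a=b/m=\tanh\kappa$, so $|\varphi|=e^{-2\kappa}$ at $q\pm\rho$. In both cases, therefore,
$$\mathcal D=\{\Gamma>1\},\qquad\theta=\min\{1,\Gamma(p)\}.$$

The curve (4) is a holomorphic map from $\{\operatorname{Re}w>-\theta\}$ into $\mathcal B$. It commutes with conjugation and satisfies
$$\Gamma(p_x(w))=\Gamma(p)+\operatorname{Re}w. \tag{5}$$

The exponent is positive and continuous in $(q,s,p)\in[\varepsilon,1-\varepsilon]\times[\varepsilon,1]^2$. Continuity at $s=1$ follows from $\kappa=\operatorname{artanh}(m/a)$ and $m\to0$. By compactness, $\theta\ge1/C$ and $a,\kappa\le C$.

**Lemma 1.** *Let $0<\vartheta\le\theta$, $\eta>0$ and $|\operatorname{Re}w|\le2$. Put $\gamma=\eta/\{C(1+|\operatorname{Im}w|^2)\}$.*

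*(i) If $\operatorname{Re}w\ge-\vartheta+\eta$, then $|1-p_x(w)|\le1-\gamma$.*

*(ii) If $\operatorname{Re}w\ge1-\vartheta+\eta$, then $|p_x(w)-q|\le\rho(1-\gamma)$.*

*Proof.* For (i), take $F=1-p_x$ and $\xi=-\vartheta$. For (ii), take $F=(p_x-q)/\rho$ and $\xi=1-\vartheta$. By (5), $F$ maps $\{\operatorname{Re}w>\xi\}$ into the unit disc.

Solving (4) at $w=2$ gives, for every $s$,
$$\omega(p_x(2))=\frac{\omega(p)+bH}{1+\omega(p)H/a},\qquad H=\frac{2a}{a+b}.$$
So $F(2)$ is continuous in $(q,s,p)$, and compactness gives $|F(2)|\le1-1/C$.

Let $t=|w-2|/|w+2-2\xi|$. The Schwarz–Pick lemma gives $|F(w)|\le(|F(2)|+t)/(1+|F(2)|t)$, and hence
$$1-|F(w)|\ge\tfrac14(1-|F(2)|)(1-t^2).$$
Finally,
$$1-t^2=\frac{4(\operatorname{Re}w-\xi)(2-\xi)}{|w+2-2\xi|^2}\ge\frac{4\eta}{36+|\operatorname{Im}w|^2}.\qquad\square$$

### Moments of the weighted sums

**Lemma 2.** *Condition on one unit's career, and let $0<\gamma\le1$.*

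*(i) If $|u_\nu+r_\nu h(x_\nu)|\le1-\gamma$ for all $\nu\in T$, then $|\mathbb ES(h)|\le C\gamma^{-L}$.*

*(ii) If $2\le\lambda\le3$ and $u_\nu+r_\nu|h(x_\nu)|^\lambda\le1-\gamma$ for all $\nu\in T$, then $\|S(h)\|_\lambda\le C\gamma^{-L}$.*

*(iii) If $\delta\le1/C$, then $|\mathbb ES(h^*)-v_\varnothing|\le C\delta$.*

*Proof.* Call $\nu$ active if $\nu\in T$ and $\nu$ has fewer than $L$ ones. Suppose that numbers $z_\nu\ge0$ vanish at inactive histories and that, at active ones,
$$z_\nu\le A+(1-\gamma)z_{\nu0}+z_{\nu1}/\varepsilon . \tag{6}$$
Let $Z_j$ be their maximum over histories with $j$ ones, which is finite because $T$ is finite. Then $\gamma Z_j\le A+Z_{j+1}/\varepsilon$ and $Z_L=0$. So (6) implies $z_\nu\le CA\gamma^{-L}$ for all $\nu$.

By A.2, we may generate the records by drawing independent outcomes at all $\nu\in T$. Let $I_\nu$ and $J_\nu$ indicate an inert record and a sanction. Then $S(h)=S_\varnothing$, where $S_\nu=0$ at inactive histories and otherwise
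$$S_\nu=(I_\nu+J_\nu)\frac yq+(1-I_\nu-J_\nu+I_\nu h)S_{\nu0}+J_\nu\frac pcS_{\nu1}.$$
Functions are evaluated at $x_\nu$, and the last term is omitted when $L=1$. The pair $(I_\nu,J_\nu)$ is independent of $S_{\nu0}$ and $S_{\nu1}$. Therefore
$$\mathbb ES_\nu=\frac{r_\nu+c_\nu}{q}\,y+(u_\nu+r_\nu h)\,\mathbb ES_{\nu0}+\frac{c_\nu p}{c}\,\mathbb ES_{\nu1}, \tag{7}$$
$$\|S_\nu\|_\lambda\le\frac1\varepsilon+(u_\nu+r_\nu|h|^\lambda)^{1/\lambda}\|S_{\nu0}\|_\lambda+\frac1\varepsilon\|S_{\nu1}\|_\lambda .$$
Parts (i) and (ii) follow from (6), using $(1-\gamma)^{1/\lambda}\le1-\gamma/3$.

For (iii), applying (6) to (1) gives $|v_\nu|\le C$. With $h=h^*$, each coefficient in (7) is within $C\delta$ of its counterpart in (1). Thus $z_\nu=|\mathbb ES_\nu-v_\nu|$ satisfies (6) with $A=C\delta$ and $\gamma=\varepsilon/2$. $\square$

### Proof of Theorem 1(a)

Fix a nonempty class $k$ and write $\vartheta=\vartheta_k$. Since $\theta\ge1/C$ and $N$ is large, $\vartheta\ge\max\{1/C,2/\ell\}$. Consider the rectangle
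$$\mathcal R=\{w:-\vartheta+1/\ell\le\operatorname{Re}w\le\xi_k,\ |\operatorname{Im}w|\le\sqrt\ell\}.$$
It contains the origin, and $|w|\ge1/\ell$ on its boundary.

*Step 1: bounds on the rectangle.* Let $h$ be $h_{k,w}$ or $h_{k+1,w}$, with $w\in\mathcal R$. Then $|h|\le C$. A type retained by the indicator in $h$ has exponent at least $\vartheta$ and satisfies
$$u+rh=1-p_x(w),\qquad u+r|h|^2=u+q\,|p_x(w)-q|^2/\rho^2 .$$
For any other type, both quantities equal $u\le1-\varepsilon$.

Apply Lemma 1 with $\eta=1/\ell$. The first quantity has modulus at most $1-1/(C\ell^2)$ on all of $\mathcal R$. The second obeys the same bound on the right side of $\mathcal R$. Replacing $(u,r)$ by $(u_\nu,r_\nu)$ changes them by at most $C\delta\le C\ell^{-3}$. Lemma 2 now gives, for every career,
$$|\mathbb E[S_g(h)\mid\text{career}]|\le C\ell^{2L}\ \text{ on }\mathcal R,\qquad \mathbb E[|S_g(h)|^2\mid\text{career}]^{1/2}\le C\ell^{2L}\ \text{ on its right side}. \tag{8}$$

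*Step 2: bias and variance.* Let $F_g(w)=\mathbb E[S_g(h_{k,w})-S_g(h_{k+1,w})\mid\text{career}]$. This is a polynomial in the $p_x(w)$ with $k(x)\ge k$, so it is holomorphic near $\mathcal R$. By Cauchy's formula,
$$F_g(0)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}F_g(w)\,e^{jw+w^2}\frac{dw}w .$$
The integral over the right side is the conditional mean of unit $g$'s contribution to $\hat D_{kj}$. For $j\le\ell$, the factor $|e^{jw+w^2}|$ is at most

* $Ce^{-j\vartheta-|\operatorname{Im}w|^2}$ on the left side;
* $Ce^{j(1-\vartheta)-\ell}\le Ce^{-j\vartheta}$ on the horizontal sides;
* $Ce^{j(1-\vartheta)-|\operatorname{Im}w|^2}$ on the right side.

Put $B=C\ell^{2L+1}$. By (8), the conditional mean of the contribution is within $Be^{-j\vartheta}$ of $F_g(0)$. By (8) and Minkowski's inequality, the contribution has $L^2$ norm at most $Be^{j(1-\vartheta)}$.

Both the contribution and $F_g$ vanish unless the career contains a type of class $k$. Let $M_k$ be the number of units for which this has positive probability, and let $d_k=\sum_g\mathbb EF_g(0)$. If $M_k=0$, then $\tilde D_k=d_k=0$. Otherwise put $j^*=\lceil\frac12\log M_k\rceil\le\ell$. By independence, for $j^*\le j\le\ell$,
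$$\mathbb E(\hat D_{kj}-d_k)^2\le B^2\{M_k^2e^{-2j\vartheta}+M_ke^{2j(1-\vartheta)}\}\le2B^2M_ke^{2j(1-\vartheta)}. \tag{9}$$

*Step 3: adaptation.* Let $W_j=e^{j(2-\vartheta)}$. After move $j^*$, the current value is within $W_{j^*}+|\hat D_{kj^*}-d_k|$ of $d_k$. Projection onto an interval is nonexpansive. Hence each later move increases the error by at most the distance from $d_k$ to the interval, which is at most $(\hat D_{kj}-d_k)^2/W_j$. By (9),
$$\mathbb E|\tilde D_k-d_k|\le CBM_k^{1-\vartheta/2}+2B^2M_k\sum_{j>j^*}e^{-j\vartheta}\le CB^2M_k^{1-\vartheta/2}.$$
Let $x$ have the largest exponent in class $k$. Then $M_k\le M(\theta(x))$ and $\theta(x)\le\vartheta+1/\ell$. Therefore $M_k^{1-\vartheta/2}\le N^{1/(2\ell)}\Psi\le2\Psi$.

*Step 4: summation.* Since $p_x(0)=p(x)$, the classes telescope:
$$\sum_gS_g(0)+\sum_kD_k(0)=\sum_gS_g(h^*).$$
Taking conditional means and using Lemma 2(iii), we see that $\sum_g\mathbb ES_g(0)+\sum_kd_k$ is within $C\delta N$ of $V$. By Lemma 2(ii), $\sum_gS_g(0)$ has variance at most $CN\le C\Psi^2$. There are at most $\ell$ nonempty classes, so $\mathbb E|\hat V-V|\le C(\ell B^2\Psi+\delta N)$. $\square$

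### Proof of Theorem 1(b)

**Lemma 3.** *Fix a type, and let $\beta\ge C$ and $d=\lceil4\beta^2\rceil$. There is a real polynomial $f(z)=\sum_{k=0}^df_kz^k$ with $|f_k|\le1$ such that*
$$\max_{|z-u|\le\rho}|f(z)|\le Ce^{-\beta},\qquad|f(1-p)|\ge C^{-1}e^{-\beta\theta}.$$

*Proof.* We first show that $\min\{1,\Gamma\}$ is Lipschitz on the real interval $[\varepsilon,2-2\varepsilon]$, which contains $p$, $q+\rho$ and $1$. On the real axis,
$$|d\Gamma/d\omega|=(m/\kappa)/|\omega^2-m^2|,$$
where $m/\kappa\le a$, and $m/\kappa$ is read as $a$ if $s=1$. At points of the interval outside $\mathcal D$, either $\omega\ge a$ or $\omega(\varepsilon)\le\omega\le b$. In both cases
$$|\omega^2-m^2|\ge\omega(\varepsilon)(a-b)\ge\omega(\varepsilon)\rho .$$
Since $\omega'$ is bounded on the interval, $\min\{1,\Gamma\}$ has a Lipschitz constant $C_0\le C$ there.

If $\theta+C_0/\beta\ge1$, the constant polynomial $e^{-\beta}$ suffices. Otherwise let $\sigma=1-1/\beta$ and $\chi(v)=1-\sigma(1-v)$. Then
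$$\Gamma(\chi(p))\le\theta+C_0/\beta,\qquad\Gamma(\chi(q+\rho))\ge1-C_0/\beta .$$
The set $\{\Gamma\ge1-C_0/\beta\}$ is a disc symmetric about the real axis. It contains $\mathcal D$ and $\chi(q+\rho)$. Since $\chi(q-\rho)>q-\rho$, it contains the real diameter of the disc $\chi(\overline{\mathcal D})$, and hence that whole disc.

On the unit disc, define
$$G(z)=\varphi(1-z)^{\lceil\beta/(2\kappa)\rceil}\ \ \text{ if }s<1,\qquad G(z)=e^{-\beta a/\omega(1-z)}\ \ \text{ if }s=1 .$$
Then $|G(z)|=e^{-\beta'\Gamma(1-z)}$ for some $\beta'\in[\beta,\beta+C]$. In particular $|G|\le1$, so its real Taylor coefficients are bounded by one. Since $1-\sigma z=\chi(1-z)$, the function $G(\sigma z)$ satisfies both required inequalities. Truncating its Taylor series at degree $d$ changes it by at most $\beta\sigma^d\le e^{-3\beta}$ on the closed unit disc. Take $f$ to be this truncation. $\square$

*Step 1: two distributions of careers.* Choose $x$ attaining $\Psi$. Write $M_0=M(\theta(x))$, so that $M_0\ge\Psi\ge\sqrt N$. Apply Lemma 3 with $\beta=\frac12\log M_0$, and let $K=\lceil8(d+1)/\varepsilon\rceil+1\le C(\log N)^2$.

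Let $T_k$ be the career that consists of $k$ offenses of type $x$, ends at the first sanction, and has exactly the working probabilities. Its value is $\sum_{i<k}(1-p)^i$. For a small constant $\tau\le1/4$, define two distributions on $k\in\{0,\dots,K\}$ by
$$\mu_k^\pm=\frac{1\pm\tau(f_{k-1}-f_k)}{K+1},$$
where $f_k=0$ outside $\{0,\dots,d\}$. Summation by parts shows that their mean values differ by
$$\frac{2\tau}{K+1}\,|f(1-p)|. \tag{10}$$

*Step 2: the records are close.* A unit's record is a pair $(j,\iota)$, with $j$ inert offenses and sanction indicator $\iota$. Its law $P_k$ under $T_k$ satisfies $P_k(j,0)=\binom kjr^ju^{k-j}$ and
$$P_{k+1}(j,0)=uP_k(j,0)+rP_k(j-1,0),\qquad P_{k+1}(j,1)=P_k(j,1)+cP_k(j,0).$$
Put $A_{-1}=0$ and
$$A_j=\sum_kf_kP_k(j,0)=r^jf^{(j)}(u)/j! .$$
Let $Q=(K+1)^{-1}\sum_{k\le K}P_k$. Under $\mu^\pm$, the record has law $Q^\pm=Q\pm\tau\Delta/(K+1)$, where
$$\Delta(j,0)=rA_{j-1}-qA_j,\qquad\Delta(j,1)=cA_j. \tag{11}$$
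These vanish for $j>d+1$. Since $r/\rho=\sqrt s$, Cauchy's estimate gives $|A_j|\le Ce^{-\beta}s^{j/2}$. Hence
$$|\Delta(j,0)|\le Ce^{-\beta}s^{j/2},\qquad|\Delta(j,1)|\le Cce^{-\beta}s^{j/2}.$$

For $j\le d+1$ we have
$$\sum_{k<K}P_k(j,0)=s^j\sum_{k<K}\mathbb P\{\mathrm{Bin}(k,q)=j\}\ge s^j\,\mathbb P\{\mathrm{Bin}(K-1,q)\ge j\}\ge s^j/2 .$$
The first inequality holds because a Bernoulli walk that reaches a level of at least $j$ has visited $j$. The second is Chebyshev's inequality. Since $P_K(j,1)=c\sum_{k<K}P_k(j,0)$, it follows that
$$Q(j,0)\ge\frac{s^j}{2(K+1)},\qquad Q(j,1)\ge\frac{cs^j}{2(K+1)} .$$
Therefore
$$\chi^2(Q^\pm\,\|\,Q)\le C\tau^2e^{-2\beta}=C\tau^2/M_0 .$$

Let a first group of $n=\lfloor\tau^2M_0/K^2\rfloor$ units draw careers independently from $\mu^+$ under one hypothesis and from $\mu^-$ under the other. By tensorization of the $\chi^2$ divergence, the two laws of their records are within $C\tau$ in total variation.

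*Step 3: the count of offenses does not help.* Under both hypotheses, let a second group of $\lfloor M_0/2\rfloor$ units have career $T_1$ or $T_0$ with equal probability. All remaining careers are empty. Both populations belong to $\mathcal P(M,0)$.

Given the records, the count of offenses is equivalent to $U+U'$, where $U$ and $U'$ count the unrecorded offenses in the two groups. Each committed offense is recorded with probability $q$. So $\mathbb E_\pm U$ is $u/q$ times the expected number of recorded offenses in the first group, and
$$|\mathbb E_+U-\mathbb E_-U|\le CnK\|Q^+-Q^-\|_1\le CK\sqrt n .$$
Also $\operatorname{Var}_\pm U\le nK^2$. Hence a single integer $U_0$ satisfies $\mathbb E_\pm|U-U_0|\le CK\sqrt n\le C\tau\sqrt{M_0}$.

Given all records and $U$, the variable $U'$ is $\mathrm{Bin}(n',u/(1+u))$, where $n'$ counts the units of the second group without a record. By unimodality, shifting this law by one changes it in total variation by its largest atom, which is at most $C(n'+1)^{-1/2}$. The variable $n'$ is independent of $U$, and $\mathbb E(n'+1)^{-1/2}\le CM_0^{-1/2}$. Thus replacing $U+U'$ by $U_0+U'$ changes the joint law of the data by at most $C\tau$ under either hypothesis.

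After this replacement, the hypotheses differ only through the records of the first group. For small $\tau$, the two laws of the full data are therefore within $1/2$ in total variation. By (10), the two values of $V$ differ by at least
$$C^{-1}nM_0^{-\theta/2}/K\ge C^{-1}\Psi/K^3 .$$
Le Cam's two-point bound gives the term $\Psi(\log N)^{-6}$.

*Step 4: the term $\delta N$.* Take a type with $M(\theta(x))=N$. In one population, each unit commits a single offense with probability $1-\delta$ and has outcome probabilities $(r,c)$. In the other, each unit commits a single offense with certainty and has outcome probabilities $(1-\delta)(r,c)$. The records have the same law, while $V$ differs by $\delta N$. Averaging the two lower bounds completes the proof. $\square$

### Proofs of the propositions

*Proof of Proposition 1.* We have $r|h^*|^2\le q(1-\varepsilon)^2$ and $|h^*|\le\varepsilon^{-1/2}$. Choose $\lambda\in(2,3]$ with $\varepsilon^{-(\lambda-2)/2}(1-\varepsilon)\le1$. Then
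$$u_\nu+r_\nu|h^*|^\lambda\le1-\varepsilon^2+C\delta .$$
Lemma 2 gives $\|S_g(h^*)\|_\lambda\le C$ and $|\mathbb E\hat V^*-V|\le C\delta N$. The error bound follows from independence, and asymptotic normality from Lyapunov's theorem. The squares $S_g(h^*)^2$ are independent and uniformly integrable, so their sum is within $o_p(N)$ of its mean. That mean is at least $\operatorname{Var}(\hat V^*)$. $\square$

*Proof of Proposition 2.* Let all $N$ units draw careers from $\mu^\pm$, with $f(z)=z-u$, $K=2$ and $\tau=1/4$. Since $r=0$ and $f(u)=0$, every $A_j$ vanishes. By (11), $Q^+=Q^-$. By (10), the values of $V$ differ by $N|p-q|/6$. $\square$
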